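# Instance-Optimal Meta-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-optimization asks for an algorithm whose total cost over a sequence of optimization problems matches that of the best gradient method in hindsight. The control approach of Chen and Hazan gives such a guarantee against methods driven by pseudo-gradients. We give one against methods run on their own gradients, when each episode is an arbitrary smooth convex function accessed through a gradient oracle.

We first show that Nesterov's method is instance optimal. On every smooth convex function, its cumulative suboptimality is within a constant factor of that of every linear first-order method that is stable in the same metric, whatever its matrix coefficients and memory. Meta-optimization therefore reduces to learning the metric, which we do in $O(d^2)$ time per gradient. With one gradient per step, the resulting algorithm has a constant competitive ratio. With a constant number of gradients per step, its meta-regret against preconditioned gradient, momentum and accelerated methods is bounded independently of the number of episodes. The ratio and the number of gradients depend only on the stability or gain of the benchmark. A lower bound shows that this dependence is necessary, and that no such theorem holds for the last iterate.

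## 1 Introduction.

The speed of a gradient method is determined by its learning rates, momentum and preconditioner, and the right values depend on the problems to be solved. Chen and Hazan [5] cast this choice as an online learning problem, called **meta-optimization**. They gave efficient algorithms with meta-regret $\tilde O(\sqrt{NT})$ for quadratics and $\tilde O((NT)^{3/4})$ for smooth convex functions, over $N$ episodes of $T$ steps.

The methods in their benchmark do not see their own gradients. On a quadratic, a benchmark method with iterates $x_t^K$ is fed the pseudo-gradient
$$\nabla f(x_t^K)-\nabla f(x_{t-1}^K)+\nabla f(x_{t-1}),$$
where $x_{t-1}$ is the *player's* iterate. If the player has found the minimizer and the benchmark is at rest far from it, the pseudo-gradient is zero. So the question that motivates the framework remains: can one efficiently compete with the cost that the best-tuned optimizer would really have paid?

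### 1.1 The setting.

Episode $i\in[N]$ consists of a differentiable convex function $f_i:\mathbb R^d\to\mathbb R$ and a starting point $x_{1,i}$. The player must first play $x_{1,i}$. Before each of the plays $x_{2,i},\dots,x_{T,i}$, it may evaluate $\nabla f_i$ at $q$ points of its choice. The cost and the cumulative suboptimality of an algorithm $\mathcal A$ are
$$J_i(\mathcal A)=\sum_{t=1}^T f_i(x_{t,i}(\mathcal A)),\qquad \mathrm{Gap}_i(\mathcal A)=J_i(\mathcal A)-T\inf f_i .$$
The meta-regret against a class $\Pi$ is $\sum_iJ_i(\mathcal A)-\inf_{\mathcal A^*\in\Pi}\sum_iJ_i(\mathcal A^*)$, where each $\mathcal A^*$ runs on its own gradients.

For $P\succ0$, write $\|g\|_P^2=g^\top Pg$. A function $f$ is **$P$-smooth** if it is convex and $x\mapsto f(P^{1/2}x)$ has a 1-Lipschitz gradient. For twice differentiable $f$, this means $0\preceq\nabla^2f\preceq P^{-1}$.

**Assumption 1.** The player knows $\Delta>0$ such that $f_i(x_{1,i})-\inf f_i\le\Delta$ for all $i$.

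The player also fixes a scale parameter $B\ge2$, which enters the bounds only through $\log B$. We call $P$ **admissible** if $B^{-1}I\preceq P\preceq BI$ and every $f_i$ is $P$-smooth. The player is not told which matrices are admissible.

**Why are true trajectories hard?** The cost of a method is nonconvex in its hyperparameters. A preconditioner alone has order $d^2$ entries, so a grid has exponential size. Finally, the oracle does not report the gradients along trajectories that the player did not follow.

### 1.2 Our contributions.

In the following informal statements, $\kappa$ measures the stability or the gain of the benchmark, as defined below. For the classical methods it does not depend on the dimension, the horizon or the conditioning.

> **Theorem 1 (Informal).** On every smooth convex function, the cumulative suboptimality of Nesterov's method is at most $O(\kappa^3)$ times that of any linear method that is $\kappa$-stable in the same metric.
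>
> **Theorem 2 (Informal).** There is an efficient algorithm $\mathcal A$ that is not given the metric and, with one gradient per step, satisfies
> $$\sum_i\mathrm{Gap}_i(\mathcal A)\le O(\kappa^3)\sum_i\mathrm{Gap}_i(\mathcal A^*)+\tilde O(dT\Delta)$$
> for all $\kappa$ and all $\kappa$-stable $\mathcal A^*$. With $O(\kappa^3)$ gradients per step, its meta-regret against all methods that take one bounded step and then run a $\kappa$-stable method is $\tilde O(dT\Delta)$, independently of $N$. Against methods of gain $\kappa$, both statements hold with $O(\kappa)$ in place of $O(\kappa^3)$.
>
> **Theorem 3 (Informal).** Against either class, every player has competitive ratio $\Omega(\kappa/q)$ for exponentially many episodes. For the last iterate, no finite ratio is possible even when $\kappa=O(1)$.

For methods of gain $\kappa$, the optimal ratio is thus $\Theta(\kappa/q)$ when $\kappa/q$ is large. The number of gradients per step needed for sublinear meta-regret with polynomial dependence on $d$ is $\Theta(\kappa)$.

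#### 1.2.1 The benchmark algorithm class.

A **linear method** is given by arbitrary real $d\times d$ matrices $K_{t,s}$, for $1\le s<t\le T$. Its iterates are
$$x_t=x_1-\sum_{s<t}K_{t,s}\nabla f(x_s). \tag{1}$$
Write $|K|_P=\|P^{-1/2}KP^{-1/2}\|$ for the operator norm in the metric of $P$. Throughout, $\kappa\ge1$.

**Definition 1 (Bounded gain).** A linear method is $(P,\kappa)$-*bounded* if $|K_{t,s}|_P\le\kappa$ for all $s<t$.

Accelerated methods have coefficients that grow with $t$, so we also need a condition on behavior. The *doubled* method acts on $\mathbb R^{2d}$ with the matrices $\mathrm{diag}(K_{t,s},K_{t,s})$. Let $\bar P=\mathrm{diag}(P,P)$.

**Definition 2 (Stability).** A linear method is $(P,\kappa)$-*stable* if, for every $\bar P$-smooth function, every minimizer $\omega^*$ of it, and every start $\omega_1$, the iterates of the doubled method satisfy
$$\|\omega_t-\omega_1\|_{\bar P^{-1}}\le\kappa\,\|\omega^*-\omega_1\|_{\bar P^{-1}}\quad\text{for all }t.$$

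Stability asks only for bounded iterates, not for convergence. Any dimension-free proof of bounded iterates also covers the doubled method.

| Method | Property |
|---|---|
| Gradient descent with preconditioner $P$ and any step sizes in $[0,2]$ | $(P,2)$-bounded and $(P,2)$-stable |
| Time-varying preconditioners $0\preceq P_t\preceq\kappa P$, with or without a fixed delay | $(P,\kappa)$-bounded |
| Heavy ball with step $\eta P$ and momentum $\mu\in[0,1)$ | $(P,\kappa)$-bounded for $\kappa\ge\eta/(1-\mu)$ |
| Nesterov's method with preconditioner $P$ and any restart schedule | $(P,2)$-stable |

#### 1.2.2 Scope of the guarantees.

Our model has one function per episode and exact gradients. Chen and Hazan also allow the function to change at every step, and the $\Omega(\sqrt{NT})$ lower bound they mention belongs to that model. We do not treat it here.

The player pays for its plays and not for its oracle calls. A stable benchmark may be given a similar allowance (Remark 1). Our additive term is linear in $T$: it is the worst-case cost of standing still for $\tilde O(d)$ episodes. The numerical constants are large and have not been optimized.

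### 1.3 Related work.

**Online control.** The model and the cumulative cost come from [5]. Lin et al. [19] study true policy regret, and obtain global guarantees when a surrogate cost is convex and local ones otherwise. Xu [25] competes with general policy classes by simulating their trajectories and aggregating them. Applied to a cover of our class, that approach would need exponentially many gradients per step.

**Learning optimizers across tasks.** Gupta and Roughgarden [11] give guarantees for learning a scalar step size. Fahy et al. [9] and Sambharya and Stellato [21] fit hyperparameters greedily or with short lookahead. Closest in spirit, Khodak, Balcan and Talwalkar [16] learn an initialization and a matrix learning rate by minimizing a convex *upper bound* on the within-task regret. We use this idea. What is new here is that our upper bound is also a *lower bound* on the actual cost of every benchmark method, after a constant rescaling of time. We also learn it without access to the minimizers or to a valid metric.

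**Learning a preconditioner on one problem.** Kunstner et al. [17] and Gao et al. [10] compete with the convergence bound of gradient descent under the best preconditioner. Martínez-Rubio and Orabona [18] match the best of $k$ accelerated bounds in given geometries. Our benchmark is the realized cost over a sequence of different functions. From [17] we take the idea that a failed descent test separates the current preconditioner from the valid ones. Our potential function is that of Byrd and Nocedal [4], also used in online metric learning [6].

**Optimality of acceleration.** Scalar methods of the form (1) are the subject of performance estimation [8, 23], which concerns the worst case. Markov's inequality is a standard tool for iteration polynomials on quadratics [13]. Suggala et al. [22] compare gradient descent with the regularization path. We are not aware of an earlier instance-wise comparison with all stable linear methods on general convex functions. Giving an online algorithm a constant speed advantage goes back to scheduling theory [15].

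### 1.4 Organization.

Section 2 collects background. Section 3 proves instance optimality. Section 4 gives the algorithm and states the main theorems, and Section 5 proves them.

## 2 Smooth optimization and the Moreau envelope.

A $P$-smooth function satisfies [20]
$$f(x-P\nabla f(x))\le f(x)-\tfrac12\|\nabla f(x)\|_P^2, \tag{2}$$
$$\|\nabla f(x)-\nabla f(y)\|_P^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle. \tag{3}$$
By (3), the map $x\mapsto x-\eta P\nabla f(x)$ is nonexpansive in $\|\cdot\|_{P^{-1}}$ for $\eta\in[0,2]$. We use three more published results.

* **Hardy's inequality** [14]. For nonnegative $\alpha_t$, we have $\sum_{t\le T}\big(\frac1t\sum_{s\le t}\alpha_s\big)^2\le4\sum_{t\le T}\alpha_t^2$.
* **Markov's inequality** [3]. A real polynomial $p$ of degree at most $k$ satisfies $|p'(0)|\le2k^2\max_{[0,1]}|p|$. Testing against unit vectors extends this to matrix polynomials in the operator norm.
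* **Interpolation** [23]. Given finitely many triples $(\omega_j,g_j,F_j)$, put $\omega_j^+=\omega_j-g_j$ and $F_j^+=F_j-\frac12\|g_j\|^2$. An $I$-smooth function with values $F_j$ and gradients $g_j$ at the points $\omega_j$ exists if and only if
$$F_j^+\ge F_l^+ +\langle g_l,\omega_j^+-\omega_l^+\rangle\quad\text{for all }j,l. \tag{4}$$

### 2.1 The envelope.

For a center $\xi$ and a time scale $\tau>0$, define
$$e(\xi,\tau)=\min_u\Big\{f(u)+\frac{\|u-\xi\|_{P^{-1}}^2}{2\tau^2}\Big\},\qquad e(\xi,0)=f(\xi).$$
This quantity is nonincreasing in $\tau$ and at least $\inf f$. It is jointly convex in $(\xi,P)$, which makes it a natural target for online learning.

Let $u_\tau$ be the minimizer, and let $r(\tau)=\|u_\tau-\xi\|_{P^{-1}}$. Then
$$\|\nabla f(u_\tau)\|_P=\frac{r(\tau)}{\tau^2},\qquad e(\xi,\tau)-e(\xi,2\tau)\ge\frac{3\,r(\tau)^2}{8\tau^2}. \tag{5}$$
The equality is the optimality condition. The inequality follows by using $u_\tau$ in the definition of $e(\xi,2\tau)$.

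### 2.2 Nesterov's method.

Let $a_k=(k+1)/2$ and $A_k=a_1+\dots+a_k=k(k+3)/4$. For $k\ge1$ we have $a_k^2\le A_k$ and $k^2/4\le A_k\le k^2$. Nesterov's method with preconditioner $\hat P\succ0$ starts from $y_0=z_0=\xi$ and sets
$$p_k=\frac{A_{k-1}y_{k-1}+a_kz_{k-1}}{A_k},\quad g_k=\nabla f(p_k),\quad y_k=p_k-\hat Pg_k,\quad z_k=z_{k-1}-a_k\hat Pg_k. \tag{6}$$
We need its standard analysis in a form that does not assume $\hat P$-smoothness.

**Lemma 1.** Let $f$ be convex, and let $V_k(u)=A_k(f(y_k)-f(u))+\frac12\|z_k-u\|^2_{\hat P^{-1}}$. If $f(y_k)\le f(p_k)-\frac12\|g_k\|_{\hat P}^2$, then $V_k(u)\le V_{k-1}(u)$ for all $u$.

*Proof.* Convexity at $p_k$, applied toward $y_{k-1}$ with weight $A_{k-1}$ and toward $u$ with weight $a_k$, gives
$$A_k(f(p_k)-f(u))\le A_{k-1}(f(y_{k-1})-f(u))+a_k\langle g_k,z_{k-1}-u\rangle.$$
The quadratic term of $V$ changes by $-a_k\langle g_k,z_{k-1}-u\rangle+\frac{a_k^2}2\|g_k\|^2_{\hat P}$. Add these two relations, and use $A_k(f(y_k)-f(p_k))\le-\frac{a_k^2}2\|g_k\|_{\hat P}^2$. ∎

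Suppose now that $f$ is $P$-smooth and $\hat P=P$. By (2), Lemma 1 applies at every step, so
$$f(y_n)\le e(\xi,n/2). \tag{7}$$
Taking $u$ to be a minimizer $x^*$ shows that every $z_k$ lies in the ball around $x^*$ of radius $\|\xi-x^*\|_{P^{-1}}$. Convex combinations and gradient steps preserve this ball. Hence the linear method with iterates $p_1,p_2,\dots$ is $(P,2)$-stable, with or without restarts.

Its first step gives $p_2=y_1=z_1=\xi-P\nabla f(\xi)$. For any value of $y_1=z_1$, smoothness gives $V_1(x^*)\le\|y_1-x^*\|^2_{P^{-1}}$. The same argument, with the radius multiplied by $\sqrt2$, shows that the remaining steps form a $(P,3)$-stable method started from $p_2$.

## 3 The dynamics of linear methods.

By (7), the envelope bounds the cost of Nesterov's method from above. We now show that it bounds the cost of every benchmark method from below. For the rest of the paper, let
$$c=2\kappa\ \text{ for bounded methods},\qquad c=384\kappa^3\ \text{ for stable methods}. \tag{8}$$

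**Theorem 4.** Let $f$ be $P$-smooth, and let $x_1,\dots,x_T$ be the iterates of a $(P,\kappa)$-bounded or $(P,\kappa)$-stable linear method on $f$. Then
$$\sum_{t=1}^Te(x_1,ct)\le\sum_{t=1}^Tf(x_t). \tag{9}$$
For bounded methods we also have
$$\sum_{t=2}^Te\big(x_1-K_{t,1}\nabla f(x_1),\,c(t-1)\big)\le\sum_{t=2}^Tf(x_t). \tag{10}$$

Theorem 1 follows. Let $h=\lceil2c\rceil$ and run Nesterov's method from $x_1$. By (7), $f(y_n)\le e(x_1,c\lfloor n/h\rfloor)$. Therefore
$$\sum_{t=1}^Tf(y_{ht})\le\sum_{t=1}^Tf(x_t),\qquad \sum_{n=0}^{T-1}\big(f(y_n)-\inf f\big)\le2h\sum_{t=1}^T\big(f(x_t)-\inf f\big).$$

The substitution $x=P^{1/2}x'$ replaces $P$ by $I$ and $K_{t,s}$ by $P^{-1/2}K_{t,s}P^{-1/2}$. We therefore take $P=I$ in this section.

### 3.1 Stability limits speed.

On a quadratic with Hessian $H$, the method (1) gives $x_t-x_1=-\Gamma_t(H)\nabla f(x_1)$, where
$$\Gamma_1=0,\qquad\Gamma_t(H)=\sum_{s<t}K_{t,s}\big(I-H\Gamma_s(H)\big).$$
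For $t\ge2$, the entries of $\Gamma_t(H)$ are polynomials of degree at most $t-2$ in the entries of $H$. Write $S_t=\Gamma_t(0)=\sum_{s<t}K_{t,s}$.

**Lemma 2.** For an $(I,\kappa)$-stable method and $0\preceq H\preceq I$, we have $\|\Gamma_t(H)\|\le2\kappa(t-1)^2$.

*Proof.* Stability on quadratics gives $\|\Gamma_t(H')H'\|\le\kappa$ for all $0\preceq H'\preceq I$. Take $H_\lambda=(1-\lambda)H+\lambda I\succeq\lambda I$. Then $\|\lambda\Gamma_t(H_\lambda)\|\le\kappa$ for $\lambda\in[0,1]$. This matrix polynomial in $\lambda$ has degree at most $t-1$, and its derivative at $0$ is $\Gamma_t(H)$. Apply Markov's inequality. ∎

The next lemma is the key step. It says that a stable method cannot outrun the regularization path on any smooth convex function.

Stability does not give this directly, because the minimizers of $f$ may be very far away or may not exist. We add a gentle slope in new coordinates, along which the method is slow by Lemma 2. We then place a minimizer a little farther down that slope, without changing any gradient that the method has seen.

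**Lemma 3.** Let $f$ be $I$-smooth and the method $(I,\kappa)$-stable, and define $r(\cdot)$ with center $x_1$. Then, for $1\le k<T$,
$$\max_{s\le k+1}\|x_s-x_1\|\le4\kappa\,r(4\kappa k).$$

*Proof.* Let $\rho$ be the left side. Put
$$\tau=4\kappa k,\quad u=u_\tau,\quad r=r(\tau),\quad\gamma=\|\nabla f(u)\|=r/\tau^2,\quad\sigma=2\kappa k^2\ge2.$$
By Lemma 2, $\|S_s\|\le\sigma$ for $s\le k+1$. Choose $\nu\in\mathbb R^d$ with $\|\nu\|^2=\gamma(\rho+r)/\sigma$, and define the $I$-smooth function
$$F(x,x')=f(x)-\langle\nu,x'\rangle .$$
Started from $\omega_1=(x_1,0)$, the doubled method has iterates $\omega_s=(x_s,S_s\nu)$.

Write $\omega^+=\omega-\nabla F(\omega)$ and $F^+(\omega)=F(\omega)-\frac12\|\nabla F(\omega)\|^2$. Let $\bar\omega=(u,2\sigma\nu)$, so that $\nabla F(\bar\omega)=(\nabla f(u),-\nu)$. Since gradient steps on $f$ are nonexpansive, for $s\le k+1$ we have
$$\langle\nabla F(\bar\omega),\omega_s^+-\bar\omega^+\rangle\ge-\gamma\|x_s-u\|+\langle\nu,2\sigma\nu-S_s\nu\rangle\ge-\gamma(\rho+r)+\sigma\|\nu\|^2=0.$$
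Condition (4) for $F$ now gives $F^+(\omega_s)\ge F^+(\bar\omega)$.

Consider the triples $(\omega_s,\nabla F(\omega_s),F(\omega_s))$ for $s\le k+1$, together with the new triple $(\bar\omega^+,0,F^+(\bar\omega))$. They satisfy (4). Indeed, when $l$ is the new triple, (4) is the inequality just proved. In every other case it is an instance of (4) for $F$, because the new triple has the same "$+$" point and "$+$" value as $\bar\omega$.

Hence some $I$-smooth function $\tilde F$ has the same gradients as $F$ at $\omega_1,\dots,\omega_{k+1}$ and is minimized at $\bar\omega^+$. The first $k+1$ iterates on $\tilde F$ are again $\omega_1,\dots,\omega_{k+1}$. Stability gives
$$\begin{aligned}\rho\le\kappa\|\bar\omega^+-\omega_1\|&\le\kappa(r+\gamma)+\kappa(2\sigma+1)\|\nu\|\\
&\le\kappa(r+\gamma)+\tfrac52\kappa\sqrt{\sigma\gamma(\rho+r)}\\
&\le\kappa(r+\gamma)+\tfrac12(\rho+r)+\tfrac{25}8\kappa^2\sigma\gamma .\end{aligned}$$
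Rearranging, $\rho\le3\kappa r+15\kappa^3k^2\gamma\le4\kappa r$. ∎

### 3.2 From speed to cost.

*Proof of Theorem 4.* **Stable methods.** Let $L=4\kappa$ and $b=\lceil8L^2/3\rceil\le3L^2$. Put $E(k)=e(x_1,Lk)$ and $m=E(bT)$. For $1\le k<T$, use $x_{k+1}$ in the definition of $E(bk)$. By Lemma 3 and (5),
$$\begin{aligned}E(bk)&\le f(x_{k+1})+\frac{L^2}{2b^2}\cdot\frac{r(Lk)^2}{(Lk)^2}\\&\le f(x_{k+1})+\frac{4L^2}{3b^2}\big(E(k)-E(2k)\big)\le f(x_{k+1})+\frac{E(k)-m}{2b}.\end{aligned}$$
The resulting bound also holds for $k=0$, since $E(0)=f(x_1)\ge m$.

Let $U=\sum_{k=0}^{T-1}(E(bk)-m)$, a sum of nonnegative terms. Since $E(k)\le E(b\lfloor k/b\rfloor)$, we have $\sum_{k=0}^{T-1}(E(k)-m)\le bU$. Summing the previous bound over $k$ gives
$$U\le\sum_{t=1}^T(f(x_t)-m)+\frac U2 .$$
For $t>T/2$, we have $E(2bt)-m\le0$. For $t\le T/2$, the quantity $E(2bt)-m$ is at most the average of the terms of $U$ with indices $2t-2$ and $2t-1$. Hence
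$$\sum_{t=1}^T(E(2bt)-m)\le\frac U2\le\sum_{t=1}^T(f(x_t)-m).$$
This proves (9), because $2bL\le6L^3=c$.

**Bounded methods.** Let $g_t=\nabla f(x_t)$. The point $x_t-g_t$ is within distance $\kappa\sum_{s\le t}\|g_s\|$ of $x_1$. By (2),
$$e(x_1,2\kappa t)\le f(x_t)-\frac12\|g_t\|^2+\frac18\Big(\frac1t\sum_{s\le t}\|g_s\|\Big)^2 .$$
Summing over $t$ and applying Hardy's inequality gives (9). For $t\ge2$, the same point is within distance $\kappa\sum_{s=2}^t\|g_s\|$ of $x_1-K_{t,1}g_1$. The same computation, applied to $g_2,\dots,g_T$, gives (10). ∎

**Remark 1.** In the stable case, the proof uses the iterates only through Lemma 3. So (9) remains true if each $x_t$ is replaced by any point of the convex hull of $x_1,\dots,x_t$, such as an average or the best iterate so far.

**Remark 2.** If $f$ is quadratic, it suffices that the method be stable on quadratics in $\mathbb R^d$. Lemma 2 uses nothing more. Writing $\nabla f(x_1)=H(x_1-u)+\nabla f(u)$ then gives $\rho\le\kappa r+2\kappa k^2\gamma\le4\kappa r$ directly.

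## 4 Algorithm and main theorem statements.

It remains to compete with the envelope under the best metric and the best first step. Algorithm 1 does this at a single time scale $n$. It stores both objects in one positive definite $2d\times2d$ matrix,
$$X=\begin{bmatrix}A_n\hat P&\hat W\\ \hat W^\top&\hat\Sigma\end{bmatrix},$$
which is carried from one episode to the next. To *shrink $X$ along* a vector $\mathbf h$ means to set
$$X^{-1}\leftarrow X^{-1}+\frac{\mathbf h\mathbf h^\top}{\mathbf h^\top X\mathbf h}.$$

> **Algorithm 1: Metric learner at scale $n$.**
> Initialize $X=2n^2B\cdot I$. In an episode with function $f$ and start $x_1$:
> 1. Compute $g=\nabla f(x_1)$ and set $\mathbf g=(0,g)$. If $\mathbf g^\top X\mathbf g>4\Delta$, shrink $X$ along $\mathbf g$ and return $x_1$.
> 2. Run $n$ steps of (6) with preconditioner $\hat P$, starting from $\xi=x_1-\hat Wg$. After step $k$, compute $w=g_k-\nabla f(y_k)$. If $\langle w,\hat Pg_k\rangle>\frac12\|g_k\|^2_{\hat P}$, shrink $X$ along $(w,0)$ and return $x_1$.
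> 3. Set $v=\frac1{A_n}\sum_{k\le n}a_kg_k$, $\ \mathbf v=(v,0)$, and $Z=\frac14\mathbf v\mathbf v^\top+\frac12(\mathbf v\mathbf g^\top+\mathbf g\mathbf v^\top)$.
> 4. Update $X^{-1}\leftarrow X^{-1}-Z/(44\Delta)$ and return $y_n$.

> **Algorithm 2: Meta-optimizer.**
> Keep one copy of Algorithm 1 for each $n\in\{1,2,4,\dots\}$ with $6n\le q(T-1)$. In episode $i$:
> 1. Run the copies in increasing order of $n$, at a rate of $q$ gradients per step.
> 2. At step $t$, play the output of the largest copy with $6n\le q(t-1)$. If there is none, play $x_{1,i}$.

Copy $n$ uses at most $2n+1\le3n$ gradients. The copies up to $n$ together use fewer than $6n$, so every output is ready when it is needed. All updates have rank at most two, so the Woodbury identity gives $O(d^2)$ time per gradient. The algorithm is deterministic, uses no function values, and does not depend on $\kappa$.

Let $\mathcal A$ denote Algorithm 2, let $c$ be as in (8), and put
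$$R=176\,d\Delta\log(qTB).$$

**Theorem 5 (Competitive ratio).** Suppose Assumption 1 holds, and let $P$ be admissible. Let $\mathcal A_1,\dots,\mathcal A_N$ be linear methods that are all $(P,\kappa)$-bounded or all $(P,\kappa)$-stable. For every $q\ge1$,
$$\sum_{i=1}^N\mathrm{Gap}_i(\mathcal A)\le2\Big\lceil\frac{72c}q\Big\rceil\sum_{i=1}^N\mathrm{Gap}_i(\mathcal A_i)+TR .$$

Only the metric is shared across episodes, and $\mathcal A_i$ may be chosen with full knowledge of $f_i$. The theorem therefore also covers adaptive restarts and adaptive preconditioners, provided the matrices they end up using satisfy one of the two definitions.

For meta-regret we consider two classes.

* $\Pi^{\rm bd}_\kappa$ contains the linear methods that are $(P,\kappa)$-bounded for some admissible $P$.
* $\Pi^{\rm st}_\kappa$ contains the methods that, for some admissible $P$, take a step $x_2=x_1-W\nabla f(x_1)$ with $|W|_P\le\kappa$ and then run a $(P,\kappa)$-stable method from $x_2$.

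By Section 2.2, $\Pi_3^{\rm st}$ contains Nesterov's method with every admissible preconditioner and every restart schedule.

**Theorem 6 (Meta-regret).** Suppose Assumption 1 holds, and let $\Pi$ be $\Pi_\kappa^{\rm bd}$ or $\Pi_\kappa^{\rm st}$. If $q\ge72c$, then for every $N$,
$$\sum_{i=1}^NJ_i(\mathcal A)-\inf_{\mathcal A^*\in\Pi}\sum_{i=1}^NJ_i(\mathcal A^*)\le TR=O\big(dT\Delta\log(qTB)\big).$$

**Theorem 7 (Lower bound).** There is an absolute constant $C$ with the following property. Let $q,N\ge1$, $T\ge3$, $n=(q+1)T$, and $d\ge C(n^3\log n+\log N)$. Consider any randomized player that obtains the value and the gradient at $q$ points per step. Each of the following holds for some $I$-smooth $f_1,\dots,f_N$ with $\Delta=14$, and some single method $\mathcal A^*\in\Pi^{\rm st}_\kappa$ that is also $(I,\kappa)$-bounded and $(I,\kappa)$-stable.

(a) With $\kappa=Cn$, we have $\sum_i\mathrm{Gap}_i(\mathcal A^*)\le28N$, while the player has $\mathbb E\sum_i\mathrm{Gap}_i\ge NT/2$.

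(b) With $\kappa=C$, the last iterate of $\mathcal A^*$ is an exact minimizer in every episode, while the player has $\mathbb E\sum_i\big(f_i(x_{T,i})-\min f_i\big)\ge N/(2n^2)$.

In part (a), $T=\Theta(\kappa/q)$ and $N$ may be exponential in $d$. So any guarantee whose additive term is $\mathrm{poly}(d,T,q)\,N^{1-\epsilon}$ must have ratio $\Omega(\kappa/q)$. Part (b) shows that the cumulative cost proposed in [5] cannot be replaced by the final error.

### 4.1 Example: the best preconditioner and momentum for quadratics.

Let the $f_i$ be convex quadratics with different Hessians $H_i$. Consider the methods
$$x_{t+1}=x_t-M\nabla f(x_t)+\mu(x_t-x_{t-1}),\qquad x_0=x_1,$$
with $4B^{-1}I\preceq M\preceq4BI$ and $0\le\mu\le0.9$. Unless $M^{1/2}H_iM^{1/2}\preceq2(1+\mu)I$, such a method has an exponentially growing mode on $f_i$. If this condition holds for all $i$, then $P=M/4$ is admissible and the method is $(P,40)$-bounded.

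Theorem 6 therefore gives meta-regret $O(dT\Delta\log(TB))$ against the globally best non-divergent pair $(M,\mu)$, with $q$ an absolute constant. In particular, $q$ does not depend on the condition number of $M$, which may be as large as $B^2$.

## 5 Proofs of the main theorems.

The upper bounds combine Theorem 4 with a regret bound for Algorithm 1. We state that bound first and prove it in Section 5.1.1. Write $e_i$ for the envelope of $f_i$ with respect to $P$.

**Lemma 4.** Let $o_i$ be the output of Algorithm 1 at scale $n$ in episode $i$. For every admissible $P$ and every $W$ with $|W|_P\le n/6$,
$$\sum_{i=1}^Nf_i(o_i)\le\sum_{i=1}^Ne_i\big(x_{1,i}-W\nabla f_i(x_{1,i}),\,n/6\big)+176\,d\Delta\log(5nB).$$

### 5.1 Proofs of Theorems 5 and 6.

Let $x_{t,i}$ be the plays of Algorithm 2, and fix a step $t$. Suppose that $\tau=0$ or $1\le\tau\le q(t-1)/72$, and that $|W|_P\le\tau$. We claim that
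$$\sum_if_i(x_{t,i})\le\sum_ie_i\big(x_{1,i}-W\nabla f_i(x_{1,i}),\,\tau\big)+R. \tag{11}$$
If $q(t-1)<6$, then $\tau=0$, $W=0$ and $x_{t,i}=x_{1,i}$, so the claim is trivial. Otherwise, step $t$ uses the same copy $n$ in every episode, and this copy satisfies $n/6>q(t-1)/72$ and $5n\le qT$. The claim then follows from Lemma 4 and the monotonicity of the envelope.

*Proof of Theorem 5.* Let $h=\lceil72c/q\rceil$. Apply (11) with $W=0$ and $\tau=c\lfloor(t-1)/h\rfloor$, and sum over $t$. This gives
$$\sum_i\mathrm{Gap}_i(\mathcal A)\le h\sum_i\sum_{k=0}^T\big(e_i(x_{1,i},ck)-\inf f_i\big)+TR .$$
The term $k=0$ equals $f_i(x_{1,i})-\inf f_i\le\mathrm{Gap}_i(\mathcal A_i)$. By (9), the other terms sum to at most $\mathrm{Gap}_i(\mathcal A_i)$. ∎

*Proof of Theorem 6.* Fix $\mathcal A^*\in\Pi$ and its matrix $P$. Both algorithms pay the same at $t=1$. For $t\ge2$, apply (11) with $\tau=c(t-1)\ge\kappa$, which is allowed because $q\ge72c$.

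For $\Pi^{\rm bd}_\kappa$, take $W=K_{t,1}$, sum over $t$, and use (10). For $\Pi^{\rm st}_\kappa$, take $W$ to be the matrix of the first step. The center in (11) is then the second iterate of $\mathcal A^*$. Sum over $t$, and use (9) with that starting point and horizon $T-1$. ∎

#### 5.1.1 Bounding the regret of the metric learner.

*Proof of Lemma 4.* Define the comparator and the potential
$$X^*=\begin{bmatrix}A_nP/4&W\\W^\top&P\end{bmatrix},\qquad\Phi(X)=\mathrm{tr}(X^{-1}X^*)-\log\det(X^{-1}X^*)-2d .$$
Let $D$ be the block diagonal part of $X^*$. The off-diagonal block of $D^{-1/2}X^*D^{-1/2}$ has norm $2|W|_P/\sqrt{A_n}\le2/3$. Hence $\frac13D\preceq X^*\preceq2D$, and so
$$\frac1{12B}I\preceq X^*\preceq2n^2B\cdot I .$$
It follows that $\Phi(X)\ge0$ for all $X\succ0$, and that initially $\Phi\le2d\log(24n^2B^2)\le4d\log(5nB)$.

Fix an episode and drop the index $i$. Let $X$ and $X'$ be the matrices before and after the episode, and let $\xi^*=x_1-Wg$. We show that $X'\succ0$ and
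$$f(o)-e(\xi^*,n/6)\le44\Delta\,\big(\Phi(X)-\Phi(X')\big). \tag{12}$$
Summing (12) over episodes proves the lemma.

**Episodes that end with a shrink.** We first check that the direction $\mathbf h$ satisfies $\mathbf h^\top X^*\mathbf h\le\frac12\mathbf h^\top X\mathbf h$. In step 1, inequality (2) gives
$$\mathbf g^\top X^*\mathbf g=\|g\|_P^2\le2\Delta<\tfrac12\mathbf g^\top X\mathbf g .$$
In step 2, let $\theta=\langle w,\hat Pg_k\rangle>\frac12\|g_k\|^2_{\hat P}$. Cauchy–Schwarz gives $\theta^2\le2\theta\|w\|^2_{\hat P}$, so $0<\theta\le2\|w\|^2_{\hat P}$. By (3), $\|w\|_P^2\le\langle w,p_k-y_k\rangle=\theta$. Therefore
$$\mathbf h^\top X^*\mathbf h=\tfrac{A_n}4\|w\|_P^2\le\tfrac{A_n}2\|w\|^2_{\hat P}=\tfrac12\mathbf h^\top X\mathbf h .$$

A shrink preserves positive definiteness, raises the trace term by at most $\frac12$, and doubles $\det X^{-1}$. So $\Phi$ drops by at least $\log2-\frac12>\frac1{44}$. Since $o=x_1$, the left side of (12) is at most $\Delta$, and (12) holds.

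**Episodes that reach step 4.** Every test in step 2 was passed. By convexity,
$$f(y_k)\le f(p_k)-\langle\nabla f(y_k),\hat Pg_k\rangle\le f(p_k)-\tfrac12\|g_k\|^2_{\hat P},$$
so Lemma 1 gives $V_n(u)\le V_0(u)$. Define $\alpha,\beta\ge0$ by $\alpha^2=\mathbf v^\top X\mathbf v=A_n\|v\|^2_{\hat P}$ and $\beta^2=\mathbf g^\top X\mathbf g\le4\Delta$. Substituting $z_n=\xi-A_n\hat Pv$ and $\xi=x_1-\hat Wg$, and dividing by $A_n$, we obtain
$$f(y_n)-f(u)\le\langle v,x_1-u\rangle-\mathbf v^\top X\mathbf g-\tfrac12\alpha^2\quad\text{for all }u. \tag{13}$$
Taking $u=x_1$ gives $-\Delta\le\alpha\beta-\alpha^2/2$. Hence $\alpha\le\beta+\sqrt{\beta^2+2\Delta}\le5\sqrt\Delta$.

Let $\eta=1/(44\Delta)$ and $Y=X^{1/2}ZX^{1/2}$. Then $\|Y\|_F\le\alpha^2/4+\alpha\beta\le\frac{13}4\alpha\sqrt\Delta$. This implies
$$\|\eta Y\|\le\tfrac12,\qquad\eta\|Y\|_F^2\le\tfrac14\alpha^2 .$$
In particular, $X'\succ0$. Since $\log(1-s)\ge-s-s^2$ for $|s|\le\frac12$,
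$$\begin{aligned}\frac{\Phi(X)-\Phi(X')}\eta&=\mathrm{tr}(ZX^*)+\frac1\eta\log\det(I-\eta Y)\\
&\ge\mathrm{tr}(ZX^*)-\mathrm{tr}(ZX)-\tfrac14\alpha^2\\
&=\tfrac{A_n}{16}\|v\|_P^2+\langle v,Wg\rangle-\mathbf v^\top X\mathbf g-\tfrac12\alpha^2\\
&\ge f(y_n)-f(u)+\tfrac{A_n}{16}\|v\|_P^2-\langle v,\xi^*-u\rangle\\
&\ge f(y_n)-f(u)-\tfrac4{A_n}\|u-\xi^*\|^2_{P^{-1}}.\end{aligned}$$
The fourth line uses (13), and the fifth completes the square. Finally, $4/A_n\le16/n^2\le\frac1{2(n/6)^2}$. Choosing $u$ to attain $e(\xi^*,n/6)$ gives (12). ∎

### 5.2 Proof of Theorem 7.

Each episode combines a fresh hard function with a small bump at a secret location. The gradient at the center of the bump encodes the minimizer of the hard function. The benchmark knows the location, and the player cannot find it.

Let $m=\lfloor d/3\rfloor$. The variables are $(z,w,y)\in(\mathbb R^m)^3$, and any remaining coordinates are unused. We count plays as queries, so an episode has at most $n$ queries. We use the spherical cap bound [1, 24]: if $u$ is uniform on the unit sphere of $\mathbb R^m$ and $\|a\|\le1$, then $\Pr[\langle u,a\rangle\ge s]\le e^{-ms^2/2}$ for $s\ge0$.

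#### 5.2.1 The hard function.

The following is a variant of the smoothed construction of [12, 7]. We include a proof because we need its specific normalization.

**Lemma 5.** There is a random $I$-smooth function $h:\mathbb R^m\to\mathbb R$ with $h(0)\le0$ and $\min h=-13$, attained at a point $y^*$ of norm $13n$, such that the following holds. For any algorithm that makes $n$ queries, with probability at least $3/4$ every query $y$ has $h(y)\ge-12$.

*Proof.* Let $u_1,\dots,u_n$ be a uniformly random orthonormal frame, and let $\ell=n^{-1/2}$. Define
$$\phi_k(y)=\max\Big\{-13,\ \ 2\ell(\|y\|-20n),\ \ \max_{j\le k}\big(\ell\langle u_j,y\rangle-8j/n\big)\Big\},$$
$$h_k(y)=\min_{y'}\big\{\phi_k(y')+\tfrac12\|y-y'\|^2\big\}.$$
Let $h=h_n$, which is $I$-smooth because it is a Moreau envelope [2]. We have $h(0)\le\phi_n(0)\le0$. Also $h\ge-13$, with equality at $y^*=-13\sqrt n\sum_ju_j$.

Each $\phi_k$ is $2\ell$-Lipschitz, so the minimizing $y'$ lies within $2\ell$ of $y$. Hence $h_k$ near $y$ is determined by $\phi_k$ on the ball of radius $3\ell$ around $y$.

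Call $y$ *$k$-blind* if $\|y\|\ge41n$, or if $|\langle u_j,y\rangle|\le\ell$ for all $j\ge k$. We claim that then $\phi_n=\phi_k\ge-12$ on this ball. In the first case, every $y'$ in the ball has $\|y'\|\ge40n$, so the norm term is at least $\ell\|y'\|$ and dominates. In the second case, $|\ell\langle u_j,y'\rangle|\le4/n$ for $j\ge k$. The $k$-th affine piece then dominates all later ones and is at least $-12$. Thus, at a $k$-blind point, $h\ge-12$, and $h$ and $h_k$ have the same value and gradient.

Fix the algorithm's random bits, and answer its $k$-th query with $h_k$. The $k$-th query is then a function of $u_1,\dots,u_{k-1}$. Given these vectors, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. By the cap bound, the probability that the $k$-th query fails to be $k$-blind for some $k$ is at most
$$2n^2\exp\Big(-\frac m{4\cdot41^2\,n^3}\Big)\le\frac14$$
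when $C$ is large. Otherwise, by induction on $k$, this run coincides with the run on $h$. ∎

#### 5.2.2 Hiding the minimizer.

Draw $\theta$ uniformly from the sphere of radius $1/2$ in $\mathbb R^m$, once for all episodes. Independently draw $h^{(1)},\dots,h^{(N)}$ from Lemma 5, with minimizers $y_i^*$. Let $\varepsilon=1/300$ and $\chi(\zeta)=\max\{0,1-16\|\zeta\|^2\}^3$. Define
$$f_i(z,w,y)=\underbrace{\frac{\|z\|^2+\|w\|^2}4+\varepsilon\,\chi(z-\theta,w)\Big\langle\frac{y_i^*}{13n},w\Big\rangle}_{\psi_i(z,w)}+h^{(i)}(y).$$
Every episode starts at $(\mathbf e,0,0)$, where $\mathbf e$ is a fixed unit vector.

The function $\chi$ is $C^2$ and vanishes outside the ball of radius $1/4$. It satisfies $\|\nabla\chi\|\le24$ and $\|\nabla^2\chi\|\le384$. So the Hessian of the bump term has norm at most $(96+48)\varepsilon<\frac12$, and $f_i$ is $I$-smooth. Both $(0,0)$ and $(\mathbf e,0)$ lie outside the support of the bump. Hence $\min\psi_i=\psi_i(0,0)=0$, and the initial suboptimality is at most $14$.

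**The benchmark.** At the start, $\nabla_zf_i=\mathbf e/2$. The first step
$$z\leftarrow z-2(\mathbf e-\theta)\mathbf e^\top\nabla_zf_i$$
moves to $(\theta,0,0)$. There $\nabla_zf_i=\theta/2$ and $\nabla_wf_i=\varepsilon y_i^*/(13n)$. The second step
$$z\leftarrow z-2\nabla_zf_i,\qquad y\leftarrow y+\frac{13n}\varepsilon\nabla_wf_i$$
moves to the minimizer $(0,0,y_i^*)$, and the method then stays there. Its cumulative suboptimality is at most $28$ per episode.

The two step matrices have norms at most $3$ and $\Lambda=3900n$. On any $I$-smooth function with a minimizer at distance $\delta$ from the start, the two steps have lengths at most $3\delta$ and $4\Lambda\delta$. The same is true after doubling. So the method has all three required properties with $\kappa=3+4\Lambda\le Cn$.

**The player.** Consider the game with the bump removed. Its transcript is independent of $\theta$. A query can lie in the support of the bump only if $\|z-\theta\|\le1/4$, which forces the angle between $z$ and $\theta$ to be at most $\pi/6$. By the cap bound, the probability that any query does so is at most $Nn\,e^{-3m/8}\le1/4$. Outside this event, the two games have the same transcript.

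Fix an episode $i$. In the game without the bump, Lemma 5 shows that with probability at least $3/4$, all plays of that episode have $h^{(i)}\ge-12$. In the real game, therefore, with probability at least $1/2$ every play of the episode has suboptimality at least $1$. Summing over episodes gives expected total suboptimality at least $NT/2$. Some fixed choice of $\theta,h^{(1)},\dots,h^{(N)}$ attains at least this average, which proves (a).

For (b), replace $h^{(i)}(y)$ by $n^{-2}h^{(i)}(ny)$ and keep $\psi_i$. The function remains $I$-smooth, and its minimizer in $y$ becomes $y_i^*/n$. The second step now uses the coefficient $13/\varepsilon$, so $\Lambda=3900$. By the same argument, in each episode the player's last play has suboptimality at least $n^{-2}$ with probability at least $1/2$. ∎

## 6 Conclusion.

For the cumulative cost on a sequence of smooth convex problems, tuning a stable linear optimizer in a fixed metric gains at most a constant factor over Nesterov's method. The remaining gain comes from the metric, and the metric can be learned at a price that does not grow with the number of episodes. This gives efficient meta-optimization against true trajectories, with a ratio or speed advantage that cannot be avoided in general.

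Three questions remain open. The optimal ratio against stable methods lies between $\kappa$ and $\kappa^3$. We do not know whether the additive term must be linear in $T$. We also do not know whether a similar theory holds for stochastic gradients.

## References

[1] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[2] H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

[3] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[4] R. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.

[5] X. Chen and E. Hazan. A nonstochastic control approach to optimization. arXiv, 2023. Conference version: Online control for meta-optimization, *NeurIPS*, 2023.

[6] J. Davis, B. Kulis, P. Jain, S. Sra and I. Dhillon. Information-theoretic metric learning. *ICML*, 2007.

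[7] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

[8] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.

[9] P. Fahy, M. Golbabaee and M. Ehrhardt. Greedy learning to optimize with convergence guarantees. arXiv:2406.00260, 2024.

[10] W. Gao, Y.-C. Chu, Y. Ye and M. Udell. Gradient methods with online scaling. *COLT*, 2025.

[11] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.

[12] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[13] M. Hanke. Accelerated Landweber iterations for the solution of ill-posed equations. *Numer. Math.*, 1991.

[14] G. Hardy, J. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

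[15] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *J. ACM*, 2000.

[16] M. Khodak, M.-F. Balcan and A. Talwalkar. Adaptive gradient-based meta-learning methods. *NeurIPS*, 2019.

[17] F. Kunstner, V. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.

[18] D. Martínez-Rubio and F. Orabona. The radiant dissent of gradient descent methods. arXiv:2612.12891, 2026.

[19] Y. Lin, J. Preiss, E. Anand, Y. Li, Y. Yue and A. Wierman. Online adaptive policy selection in time-varying systems: no-regret via contractive perturbations. *NeurIPS*, 2023.

[20] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[21] R. Sambharya and B. Stellato. Learning algorithm hyperparameters for fast parametric convex optimization. arXiv:2411.15717, 2024.

[22] A. Suggala, A. Prasad and P. Ravikumar. Connecting optimization and regularization paths. *NeurIPS*, 2018.

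[23] A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[24] T. Tkocz. An upper bound for spherical caps. *Amer. Math. Monthly*, 2012.

[25] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
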